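# Sharp inequalities for matrix power means of orders $p$ and $q$ with $-1<p<1$ and $q\ge1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For positive definite matrices with spectra in $[m,M]$, the power mean of order $-1<p<1$, which is the Karcher mean at $p=0$, is shown to dominate an explicit function of the arithmetic mean. The function is optimal when the size and number of the matrices are unrestricted. It gives the best constants in the reverse power mean inequalities against every order $q\ge1$. The classical scalar constants already fail for three weighted $2\times2$ matrices. For $0<p<1$, the best bound proportional to $M-m$ is found in every dimension $d$. The best constant in the reverse arithmetic–Karcher mean inequality is asymptotic to $(h/\log h)\log\min\{d,\log h\}$ as $d$ and $h=M/m$ tend to infinity.

## 1. Introduction

Comparisons between $\ell_p$ and $\ell_q$ are a basic tool in sparse recovery. Extending an inequality of Cai, Wang and Xu [1], Zhang [2] proved that for $x\in\mathbb R^n$ and $0<p\le1<q$,

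$$0\le n^{-1/q}\|x\|_q-n^{-1/p}\|x\|_p\le c_{p,q}\Big(\max_i|x_i|-\min_i|x_i|\Big),\tag{1}$$

where $c_{p,q}=(1-p/q)(p/q)^{p/(q-p)}$. The normalized norms are power means, so (1) measures how far two averages of the same data can lie apart.

In signal processing the data to be averaged are often covariance matrices [3]. Let $A_1,\dots,A_n$ be Hermitian $d\times d$ matrices with positive weights $w_i$ of sum one. We call this a *family*, and assume that

$$mI\le A_i\le MI,\qquad 0<m<M,\qquad h=M/m.$$

Here $X\le Y$ means that $Y-X$ is positive semidefinite. Put

$$\bar A=\sum_iw_iA_i,\qquad Q_q=\Big(\sum_iw_iA_i^q\Big)^{1/q}\quad(q\ge1).$$

For $-1<p<1$, let $f(x)=(x^p-1)/p$, with $f(x)=\log x$ when $p=0$. The *power mean* $P_p$ is the unique positive definite solution $X$ of

$$\sum_iw_i\,f\big(X^{-1/2}A_iX^{-1/2}\big)=0.\tag{2}$$

For existence, see Moakher [4] when $p=0$ and Lim and Pálfia [5] otherwise. The matrix $P_0$ is the Karcher, or Riemannian, mean. For $d=1$, both $P_p$ and $Q_q$ are the usual power means.

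The scalar theory is governed by the two-point means

$$\psi_r(a)=\Big(\frac{M-a}{M-m}\,m^r+\frac{a-m}{M-m}\,M^r\Big)^{1/r},\qquad m\le a\le M,$$

with $\psi_0$ defined as a limit. When $d=1$, one has $P_p\ge\psi_p(\bar A)$ and $Q_q\le\psi_q(\bar A)$. The best bounds on $Q_q/P_p$ and $Q_q-P_p$, due to Specht [6] and to Shisha and Mond [7], are

$$\max_a\frac{\psi_q(a)}{\psi_p(a)}\qquad\text{and}\qquad\max_a\big(\psi_q(a)-\psi_p(a)\big).\tag{3}$$

For $p=0$ and $q=1$, the first is Specht's ratio $S(h)\sim h/(e\log h)$.

Tominaga [8] proved that $\bar A\le S(h)P_0$ for two matrices. For several matrices, Yamazaki [9] and Fujii et al. [10] obtained reverse inequalities for recursively defined geometric means in terms of the Kantorovich constant $(h+1)^2/(4h)$. This constant also works for $P_0$, which dominates the harmonic mean. It grows like $h/4$, and we know of no earlier general bound of smaller order.

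This letter finds the function that replaces $\psi_p$ for matrices. Let

$$d\nu(t)=\frac{t^{-p}(1-t)^p}{\Gamma(1-p)\Gamma(1+p)}\,dt,\qquad r_t(a)=m+\frac{m(a-m)}{m+t(M-a)},$$

and let $\varphi_p(a)$ be the unique zero $g>0$ of

$$F(a,g)=\int_0^1\frac{r_t(a)-g}{(1-t)g+t\,r_t(a)}\,d\nu(t).\tag{4}$$

We prove that

$$P_p\ge\varphi_p(\bar A),\tag{5}$$

and that $\varphi_p$ cannot be increased at any point if $d$ and $n$ are unrestricted (Theorem 1). We then show that both constants in (3) fail for matrices (Theorem 2), give the sharp form of (1) in each dimension (Theorem 3), and find the growth of the best constant for the Karcher mean (Theorem 4).

## 2. Mean inequalities for $P_p$ and $Q_q$

The proofs rest on three lemmas. We use the standard facts that inversion reverses the matrix order, and that $\log x$ and $x^{1/q}$ are operator monotone and operator concave [11].

For positive weights $c_i$ of sum one, the harmonic mean $H(Z_i)=(\sum_ic_iZ_i^{-1})^{-1}$ of positive definite matrices satisfies the variational formula of Anderson and Duffin [12],

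$$z^*H(Z_i)z=\min\Big\{\sum_ic_i\,z_i^*Z_iz_i:\ \sum_ic_iz_i=z\Big\}.$$

Hence $H$ is monotone in each argument. For $U\ge0$, convexity of $z\mapsto z^*Uz$ also gives

$$H(Z_i+U)\ge H(Z_i)+U.\tag{6}$$

The measure $\nu$ is a probability measure on $(0,1)$, and

$$f(x)=\int_0^1\frac{x-1}{1-t+tx}\,d\nu(t).$$

Indeed, both sides are analytic for $x>0$ and have the same Taylor series at $1$. Define

$$\Delta(X)=X^{1/2}\Big[\sum_iw_if(X^{-1/2}A_iX^{-1/2})\Big]X^{1/2}.$$

Writing the integrand in two ways, we obtain

$$\Delta(X)=\int_0^1\Big[X-X\sum_iw_i\big((1-t)X+tA_i\big)^{-1}X\Big]\frac{d\nu(t)}t\tag{7}$$

and

$$\Delta(X)=\int_0^1\Big[\sum_iw_i\big(tX^{-1}+(1-t)A_i^{-1}\big)^{-1}-X\Big]\frac{d\nu(t)}{1-t}.\tag{8}$$

The first lemma collects known properties [5, 13]. A short proof is included.

**Lemma 1.** If $X,Y>0$ and $\Delta(X)\ge0\ge\Delta(Y)$, then $X\le Y$. Consequently:

(a) $mI\le P_p\le\bar A$.

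(b) $P_p$ is monotone in each $A_i$.

(c) $P_p(A_1+cI,\dots,A_n+cI)\ge P_p(A_1,\dots,A_n)+cI$ for $c>0$.

**[Proof]** Let $\lambda$ be the least number with $X\le\lambda Y$, and take $z\ne0$ with $Xz=\lambda Yz$. By (8) and the monotonicity of harmonic means,

$$0\le z^*\Delta(X)z\le z^*\Delta(\lambda Y)z.$$

If $\lambda>1$, then $\Delta(\lambda Y)<\lambda\Delta(Y)\le0$ because $f$ is strictly increasing. This is a contradiction, so $X\le Y$.

For (a), note that $\Delta(mI)\ge0$, and that $f(x)\le x-1$ gives $\Delta(\bar A)\le0$. By (8), $\Delta(X)$ does not decrease when an $A_i$ increases. By (6), it does not decrease when $cI$ is added to $X$ and to every $A_i$. These observations give (b) and (c). ∎

The next lemma identifies $F$ with an entry of a $2\times2$ matrix. For $0\le\tau\le1$ and $g,y>0$, put

$$C=mI+(M-m)vv^T,\qquad v=(\sqrt\tau,\sqrt{1-\tau})^T,\qquad D=\operatorname{diag}(g,y),$$

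$$E(\tau,g,y)=\big[f(D^{-1/2}CD^{-1/2})\big]_{11}.$$

**Lemma 2.**

(a) If $a=m+\tau(M-m)$, then $E(\tau,g,m)=F(a,g)$.

(b) $F(a,\cdot)$ has a unique zero $\varphi_p(a)$. It is continuous in $a$, lies in $[m,a]$, and exceeds $m$ when $a>m$.

(c) $F(m,g)=f(m/g)$ and $F(M,g)=f(M/g)$. Moreover, $\partial_a^2F>0$ when $g>m$.

**[Proof]** (a) Let $B=D^{-1/2}CD^{-1/2}$ with $y=m$. The Schur complement of the lower diagonal entry of $(1-t)D+tC$ is

$$(1-t)g+ta-\frac{t^2(a-m)(M-a)}{m+t(M-a)}=(1-t)g+t\,r_t(a).$$

Hence $[((1-t)I+tB)^{-1}]_{11}=g/((1-t)g+tr_t(a))$. The integral formula for $f$ now gives the claim.

(b) The function $F$ is smooth and $\partial_gF<0$. Also $m\le r_t(a)\le a$, with $r_t(a)>m$ when $a>m$. The claims follow from the signs of $F(a,m)$ and $F(a,a)$.

(c) The endpoint values follow from $r_t(m)=m$ and $r_t(M)=M$. The function

$$R_t(a):=\frac1{(1-t)m+t\,r_t(a)}=\frac{m+t(M-a)}{m\,(m+t(M-m))}\tag{9}$$

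is affine in $a$, with nonzero slope. With $u=(1-t)(g-m)>0$, the integrand in (4) equals

$$\frac1t\Big(1-\frac{gR_t(a)}{1+uR_t(a)}\Big).$$

Its second derivative in $a$ is positive, since $R/(1+uR)$ has negative second derivative in $R$. ∎

The third lemma is the key step. It uses a chord estimate, as in the Mond–Pečarić method [14], but only after (6) has separated $X$ from the $A_i$.

**Lemma 3.** For every $X\ge mI$ and $0<t<1$,

$$\sum_iw_i\big((1-t)X+tA_i\big)^{-1}\le\big((1-t)X+t\,r_t(\bar A)\big)^{-1}.$$

**[Proof]** Let $Z_i=(1-t)mI+tA_i$. On $[m,M]$, the convex function $x\mapsto1/((1-t)m+tx)$ lies below its chord, which is $R_t$. Thus $\sum_iw_iZ_i^{-1}\le R_t(\bar A)$. By (9),

$$H(Z_i)\ge(1-t)mI+t\,r_t(\bar A).$$

Apply (6) with $U=(1-t)(X-mI)$ and take inverses. ∎

All of our noncommutative examples come from one construction. For $d\ge2$, $0\le\tau\le1$ and $0<s\le1$, let

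$$v_j^\pm=\sqrt\tau\,e_1\pm\sqrt{1-\tau}\,e_j,\qquad j=2,\dots,d.$$

The family $\mathcal F(d,\tau,s)$ consists of the matrices $mI+(M-m)v_j^\pm(v_j^\pm)^T$, each of weight $s/(2d-2)$. When $s<1$, it also contains $mI$ with weight $1-s$.

This family is invariant under permutations and sign changes of $e_2,\dots,e_d$. By uniqueness in (2),

$$P_p=\operatorname{diag}(g,y,\dots,y)$$

for some $g,y\in[m,M]$. The matrix $\bar A$ is also diagonal, and Lemma 1(a) gives

$$\bar A_{11}=m+s\tau(M-m),\qquad 0\le y-m\le\frac{s(1-\tau)(M-m)}{d-1}.\tag{10}$$

Each member has spectrum in $\{m,M\}$, so $Q_q=\psi_q(\bar A)$. Finally, the $(1,1)$ entry of (2) reads

$$(1-s)f(m/g)+s\,E(\tau,g,y)=0.\tag{11}$$

**Theorem 1.** Let $-1<p<1$ and $q\ge1$. Every family satisfies

$$\varphi_p(\bar A)\le P_p\le\bar A\le Q_q\le\psi_q(\bar A).\tag{12}$$

Consequently,

$$Q_q\le K_{p,q}(h)\,P_p,\qquad K_{p,q}(h)=\max_{m\le a\le M}\frac{\psi_q(a)}{\varphi_p(a)},\tag{13}$$

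$$Q_q-P_p\le\max_{m\le a\le M}\big(\psi_q(a)-\varphi_p(a)\big)\,I.\tag{14}$$

If $d$ and $n$ are unrestricted, then $\varphi_p$ cannot be increased at any point, and both constants are best possible. This holds even for real matrices with equal weights.

**[Proof]** (1) *The inequalities.* Let $X=\varphi_p(\bar A)\ge mI$. By (7) and Lemma 3,

$$\Delta(X)\ge\int_0^1\Big[X-X\big((1-t)X+t\,r_t(\bar A)\big)^{-1}X\Big]\frac{d\nu(t)}t.$$

The right side is a function of $\bar A$. On the eigenspace with eigenvalue $a$, it equals $\varphi_p(a)F(a,\varphi_p(a))=0$. Lemma 1 gives $X\le P_p\le\bar A$.

Operator concavity of $x^{1/q}$ gives $\bar A\le Q_q$. The chord estimate for $x^q$ gives $Q_q^q\le\psi_q(\bar A)^q$, and operator monotonicity completes (12). The outer terms of (12) are functions of the same matrix, so (13) and (14) follow.

(2) *Sharpness.* Fix $a=m+\tau(M-m)$ and take $\mathcal F(d,\tau,1)$. Then $\bar A_{11}=a$ and $[Q_q]_{11}=\psi_q(a)$. As $d\to\infty$, (10) gives $y\to m$. By (11) and Lemma 2(a), every limit point of $g$ is a zero of $F(a,\cdot)$. Therefore $[P_p]_{11}\to\varphi_p(a)$, which proves all the sharpness claims. ∎

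The examples just used have growing dimension. The failure of the scalar bounds begins in dimension two.

**Theorem 2.** Let $-1<p<1$, $q\ge1$ and $0<m<a<M$. There is a weighted family of three real $2\times2$ matrices for which $P_p$ and $Q_q$ are diagonal and

$$[Q_q]_{11}=\psi_q(a),\qquad[P_p]_{11}<\psi_p(a).$$

In particular, for every $h>1$, both scalar bounds (3) fail for such families.

**[Proof]** Let $w=(a-m)/(M-m)$ and $\tau=\cos^2\theta$, where $\theta>0$ is small enough that $s=w/\tau<1$. Take $\mathcal F(2,\tau,s)$. Then $\bar A_{11}=a$, so $[Q_q]_{11}=\psi_q(a)$. By Theorem 1, $g$ lies in the compact interval $[\varphi_p(a),a]\subset(m,M)$. By (10), $y-m=O(\theta^2)$.

The function $E(\cos^2\theta,g,y)$ is smooth in $(\theta,g,y)$ and does not depend on $y$ at $\theta=0$. Its derivative in $y$ is therefore $O(\theta)$, and replacing $y$ by $m$ changes it by $O(\theta^3)$. Lemma 2(a) and (c) now give a constant $c>0$, independent of $\theta$, such that

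$$E(\tau,g,y)\le(1-\tau)f(m/g)+\tau f(M/g)-c\,\tau(1-\tau)+O(\theta^3).$$

Substitution in (11) yields

$$(1-w)f(m/g)+wf(M/g)\ge cw\sin^2\theta-O(\theta^3)>0$$

for small $\theta$. The left side decreases in $g$ and vanishes at $g=\psi_p(a)$. Thus $g<\psi_p(a)$.

Since $\psi_q>\psi_p$ on $(m,M)$, with equality at the endpoints, both maxima in (3) occur at interior points. Choosing those points proves the last claim. ∎

We next give the sharp form of (1) for $d\times d$ matrices.

**Theorem 3.** Let $0<p<1$ and $q\ge1$. Every family of $d\times d$ matrices satisfies

$$0\le Q_q-P_p\le c_{p,q}(d)\,(M-m)\,I,\tag{15}$$

where

$$c_{p,q}(d)=\max_{0\le s\le1}\big(s^{1/q}-d^{1-1/p}s^{1/p}\big)=\begin{cases}c_{p,q}\,d^{(1-p)/(q-p)},&d^{1/p-1}\le q/p,\\[2pt]1-d^{1-1/p},&d^{1/p-1}>q/p.\end{cases}$$

For each $d$, this is the least constant valid for all $n$, all weights and all $0<m<M$.

**[Proof]** (1) *The inequality.* The value of the maximum follows by differentiation, and the left inequality is part of (12). Fix a unit vector $z$ and put

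$$s_i=\frac{z^*A_iz-m}{M-m}\in[0,1],\qquad s=\sum_iw_is_i.$$

Jensen's inequality, the chord estimate and Minkowski's inequality give

$$z^*Q_qz\le\big((1-s)m^q+sM^q\big)^{1/q}\le m+(M-m)s^{1/q}.\tag{16}$$

For $P_p$ we adapt the Hölder argument associated with Lewis's change of density [15]. Let $0<c<m$, and let $X$ be the power mean of the matrices $A_i-cI$. Put $B_i=X^{-1/2}(A_i-cI)X^{-1/2}$ and $u=X^{1/2}z$. Then $\sum_iw_iB_i^p=I$ and $B_i\le(\operatorname{tr}B_i^p)^{1/p-1}B_i^p$. Using $s_i\le s_i^p$ and Hölder's inequality, we get

$$(M-m)^ps\le\sum_iw_i(u^*B_iu)^p\le\sum_iw_i(\operatorname{tr}B_i^p)^{1-p}(u^*B_i^pu)^p\le d^{1-p}(z^*Xz)^p.$$

Lemma 1(c) gives $P_p\ge X+cI$. Letting $c\uparrow m$, we obtain

$$z^*P_pz\ge m+(M-m)\,d^{1-1/p}s^{1/p}.$$

Subtracting this from (16) proves (15).

(2) *Sharpness.* Set $M=1$ and fix $0<s\le1$. For $d=1$, take the numbers $1$ and $m$ with weights $s$ and $1-s$, and let $m\to0$.

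For $d\ge2$, take $\mathcal F(d,\tau,s)$ with $0<\tau<1$. Fix $\lambda>d^{1-1/p}s^{1/p}$ and put

$$Y=\lambda\operatorname{diag}\Big(\tau,\frac{1-\tau}{d-1},\dots,\frac{1-\tau}{d-1}\Big).$$

The vectors $Y^{-1/2}v_j^\pm=\lambda^{-1/2}(e_1\pm\sqrt{d-1}\,e_j)$ have squared length $d/\lambda$, and their outer products average to $I/\lambda$. As $m\to0$, it follows that

$$\sum_iw_i(Y^{-1/2}A_iY^{-1/2})^p\longrightarrow s\,d^{p-1}\lambda^{-p}I<I.$$

For small $m$, Lemma 1 gives $P_p\le Y$, and hence $[Q_q-P_p]_{11}\ge(s\tau)^{1/q}-\lambda\tau$. Now let $m\to0$, then $\tau\uparrow1$ and $\lambda\downarrow d^{1-1/p}s^{1/p}$, and maximize over $s$. ∎

Finally, let $\kappa_d(h)$ be the least $K$ such that $\bar A\le KP_0$ for all families of $d\times d$ matrices. By Theorem 1, $K_{0,1}(h)=\sup_d\kappa_d(h)$.

**Theorem 4.** As $\min\{d,h\}\to\infty$,

$$\kappa_d(h)=(1+o(1))\,\frac h{\log h}\,\log\min\{d,\log h\}.$$

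Moreover, $K_{0,1}(h)\sim h\log\log h/\log h$ as $h\to\infty$.

**[Proof]** By scaling, take $m=1$. Write $L=\log h$.

(1) *The upper bound.* Fix a unit vector $z$. Put

$$v_i=\frac{(A_i-I)z}{\sqrt{z^*(A_i-I)z}},$$

with $v_i=0$ if the denominator vanishes. The Cauchy–Schwarz inequality gives $I+v_iv_i^*\le A_i$, with equality of the quadratic forms at $z$. By Lemma 1(b), it therefore suffices to treat families with $A_i=I+v_iv_i^*$ and $\|v_i\|^2\le h-1$.

For such a family, put

$$G=P_0,\quad Y=G^{-1},\quad u_i=G^{-1/2}v_i,\quad\rho_i=\|u_i\|^2,\quad\Sigma=\sum_iw_iu_iu_i^*.$$

Then $I\le G\le hI$, $\rho_i\le h$ and $\bar A\le(1+\|\Sigma\|)G$. We must bound the operator norm $\|\Sigma\|$.

Equation (2) says that $\log G=\sum_iw_i[\log(Y+u_iu_i^*)-\log Y]$. The resolvent integral for the logarithm and the Sherman–Morrison formula give

$$\begin{aligned}\log G&=\sum_iw_i\int_0^\infty\frac{(Y+xI)^{-1}u_iu_i^*(Y+xI)^{-1}}{1+u_i^*(Y+xI)^{-1}u_i}\,dx\\&\ge\sum_iw_i\int_0^\infty\frac x{x+\rho_i}\,(Y+xI)^{-1}u_iu_i^*(Y+xI)^{-1}\,dx.\end{aligned}\tag{17}$$

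Introduce the decreasing function

$$J(\rho)=\int_0^\infty\frac{x\,dx}{(1+x)^2(x+\rho)}.$$

For $\rho>1$ it equals $(\rho\log\rho-\rho+1)/(\rho-1)^2$, so $J(\rho)\sim(\log\rho)/\rho$. We need three estimates, in which $\Pi$ denotes a spectral projection of $G$ and $T\ge1$.

First, if $G\le T$ on the range of $\Pi$, then

$$\Big\|\sum_{\rho_i\le\rho}w_i\,\Pi u_iu_i^*\Pi\Big\|\le\frac{\log T}{J(\rho)}.\tag{18}$$

To see this, call the matrix $W$ and assume $W\ne0$. Let $\xi$ be a top unit eigenvector, so that $W\ge\|W\|\xi\xi^*$. The vector $(Y+xI)^{-1}\xi$ lies in the range of $\Pi$, and $\xi^*(Y+xI)^{-1}\xi\ge1/(1+x)$. Evaluating (17) at $\xi$ gives $\log T\ge\|W\|J(\rho)$.

Second, if $G\ge T$ on the range of $\Pi$, then

$$\|\Pi u_i\|^2\le h/T.\tag{19}$$

Third, taking the trace of (17) against $Y$ gives

$$d\ge\operatorname{tr}(Y\log G)\ge\sum_iw_iJ(\rho_i)\,u_i^*Yu_i.$$

We have $\rho_i^2\le(u_i^*Yu_i)(u_i^*Gu_i)\le h\,u_i^*Yu_i$ and $J(\rho_i)\ge J(h)$. Hence, for $\eta>0$,

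$$\sum_{\rho_i>\eta h}w_i\le\frac d{\eta^2hJ(h)}.\tag{20}$$

If orthogonal projections $\Pi_k$ sum to $I$, then $\Sigma=\sum_k\Sigma^{1/2}\Pi_k\Sigma^{1/2}$, so $\|\Sigma\|\le\sum_k\|\Pi_k\Sigma\Pi_k\|$. Split the spectrum of $G$ at $T=L$. Using (18) with $\rho=h$ and (19), we obtain, in every dimension,

$$\|\Sigma\|\le\frac{\log L}{J(h)}+\frac hL=(1+o(1))\,\frac hL\log L.\tag{21}$$

For the bound in terms of $d$, put

$$T_k=2^kd(\log d)^3,\qquad\eta_k=(d/T_k)^{1/3}=\frac{2^{-k/3}}{\log d},\qquad k\ge0.$$

Let $\Pi_k$ correspond to the interval $(T_k,2T_k]$. If $\Pi_k\ne0$, then $T_k<h$ and $\eta_kh\ge h^{2/3}$. For large $h$ this gives $J(\eta_kh)\ge J(h)/(2\eta_k)$. Use (18) for the terms with $\rho_i\le\eta_kh$, and (19) and (20) for the others. The result is

$$\|\Pi_k\Sigma\Pi_k\|\le\frac{2\eta_k\log(2T_k)}{J(h)}+\frac d{T_k\eta_k^2J(h)}=\frac{\eta_k\big(2\log(2T_k)+1\big)}{J(h)}.$$

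These bounds sum to $O(1)/J(h)$. By (18), the spectrum in $[1,T_0]$ contributes at most $(\log T_0)/J(h)$. Therefore $\|\Sigma\|\le(1+o(1))(h/L)\log d$. Together with (21), this proves both upper bounds.

(2) *The lower bound.* Appending the eigenvalue $1$ to every matrix shows that $\kappa_d(h)$ is nondecreasing in $d$. We may thus assume $d\le L$. Fix $0<\varepsilon<1$ and take $\mathcal F(d,\varepsilon,s)$ with $s=\varepsilon(d-1)/L\le\varepsilon$. By (10),

$$\kappa_d(h)\ge\frac{\bar A_{11}}g\ge\frac{h-1}L\,\Lambda,\qquad\Lambda:=\frac{s\varepsilon L}g=\frac{\varepsilon^2(d-1)}g.$$

The trace of (2) gives $gy^{d-1}=h^s$, so $y\le e^\varepsilon$. In the definition of $E$ we have

$$D^{-1/2}CD^{-1/2}\le I+uu^T,\qquad u=\sqrt{h-1}\,\Big(\sqrt{\varepsilon/g},\ \sqrt{(1-\varepsilon)/y}\Big)^T,$$

and $\|u\|^2\le h-1$. Operator monotonicity of the logarithm gives

$$E(\varepsilon,g,y)\le\frac{u_1^2}{\|u\|^2}\,L\le\frac{\varepsilon yL}{(1-\varepsilon)g}.$$

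By (11), $(1-s)\log g=sE(\varepsilon,g,y)$. It follows that

$$\Lambda\ge(1-\varepsilon)^2e^{-\varepsilon}\log g.$$

If $g\ge d/(\log d)^2$, the right side is at least $(1-\varepsilon)^2e^{-\varepsilon}(1-o(1))\log d$. Otherwise, the definition of $\Lambda$ gives $\Lambda\ge\log d$ for large $d$. Since $\varepsilon$ is arbitrary, the lower bound for $\kappa_d(h)$ follows. Taking $d=\lfloor L\rfloor$ gives the one for $K_{0,1}(h)$. ∎

## 3. Discussions

The theorems have the following consequences.

(1) The function $\varphi_p$ can be computed without integration. For $m<a<M$, let $\lambda_-<\lambda_+$ be the roots of

$$\lambda^2-\Big(\frac ag+\frac{m+M-a}m\Big)\lambda+\frac Mg=0.$$

By Lemma 2(a), $g=\varphi_p(a)$ is the unique solution of

$$(a/g-\lambda_-)f(\lambda_+)+(\lambda_+-a/g)f(\lambda_-)=0.$$

(2) At $d=1$, the constant in (15) is the constant of (1). It tends to $1$ as $d\to\infty$. Thus, for $0<p<1$, no bound $Q_q-P_p\le c(M-m)I$ with $c<1$ holds for all dimensions and all $m,M$. For example, $c_{1/2,1}(d)$ is $1/4$ when $d=1$, and $1-1/d$ when $d\ge2$.

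(3) For every unital positive linear map $\Phi$ between matrix algebras, (12) and (13) give

$$P_p\big(\Phi(A_1),\dots,\Phi(A_n)\big)\le\Phi(\bar A)\le K_{p,1}(h)\,\Phi(P_p).$$

The constant between the outer terms is also best possible when $d$ and $n$ are unrestricted. Indeed, $\Phi(A)=A_{11}$ takes the same value on all members of $\mathcal F(d,\tau,1)$, so the first inequality is then an equality. In particular, the Kantorovich-type inequality

$$\prod_i(z^*A_iz)^{w_i}\le K_{0,1}(h)\,z^*P_0z$$

is sharp in the same sense.

(4) Inverting all the matrices turns $P_p$ into $P_{-p}^{-1}$. Hence (13) also gives the best dimension-free constant against orders $-q\le-1$:

$$P_p\le K_{-p,q}(h)\Big(\sum_iw_iA_i^{-q}\Big)^{-1/q}.$$

(5) The proof of Theorem 1 uses only that $\nu$ is a probability measure on $(0,1)$ and that (2) has a solution. It therefore applies unchanged to the generalized Karcher means of Pálfia [16] generated by such measures.

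## 4. Conclusion

For $-1<p<1$, inequality (5) is the optimal dimension-free lower bound for a matrix power mean in terms of the arithmetic mean and the spectral bounds. It gives the sharp matrix forms of the Specht and Shisha–Mond inequalities for $q\ge1$, with constants strictly larger than the scalar ones. For the Karcher mean, the worst ratio grows like $h\log\log h/\log h$, which lies strictly between the orders of the Specht and Kantorovich constants. Two problems are not settled here: the exact constants when $d\ge2$ and $h$ are both fixed, and the sharp comparison of $P_p$ with $P_q$ for $-1<p<q<1$.

## References

[1] T. T. Cai, L. Wang and G. Xu, New bounds for restricted isometry constants, *IEEE Trans. Inf. Theory* 56 (2010), 4388–4394.

[2] Z. Zhang, Sharp inequality for $\ell_p$ quasi-norm and $\ell_q$-norm with $0<p\le1$ and $q>1$, arXiv:2312.16394 (2023).

[3] M. Arnaudon, F. Barbaresco and L. Yang, Riemannian medians and means with applications to radar signal processing, *IEEE J. Sel. Top. Signal Process.* 7 (2013), 595–604.

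[4] M. Moakher, A differential geometric approach to the geometric mean of symmetric positive-definite matrices, *SIAM J. Matrix Anal. Appl.* 26 (2005), 735–747.

[5] Y. Lim and M. Pálfia, Matrix power means and the Karcher mean, *J. Funct. Anal.* 262 (2012), 1498–1514.

[6] W. Specht, Zur Theorie der elementaren Mittel, *Math. Z.* 74 (1960), 91–98.

[7] O. Shisha and B. Mond, Bounds on differences of means, in *Inequalities*, Academic Press, 1967, 293–308.

[8] M. Tominaga, Specht's ratio in the Young inequality, *Sci. Math. Jpn.* 55 (2002), 583–588.

[9] T. Yamazaki, An extension of Kantorovich inequality to $n$-operators via the geometric mean by Ando–Li–Mathias, *Linear Algebra Appl.* 416 (2006), 688–695.

[10] J. I. Fujii, M. Fujii, M. Nakamura, J. Pečarić and Y. Seo, A reverse inequality for the weighted geometric mean due to Lawson–Lim, *Linear Algebra Appl.* 427 (2007), 272–284.

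[11] R. Bhatia, *Matrix Analysis*, Springer, 1997, Chapter V.

[12] W. N. Anderson and R. J. Duffin, Series and parallel addition of matrices, *J. Math. Anal. Appl.* 26 (1969), 576–594.

[13] T. Yamazaki, The Riemannian mean and matrix inequalities related to the Ando–Hiai inequality and chaotic order, *Oper. Matrices* 6 (2012), 577–588.

[14] T. Furuta, J. Mićić Hot, J. Pečarić and Y. Seo, *Mond–Pečarić Method in Operator Inequalities*, Element, Zagreb, 2005.

[15] D. R. Lewis, Finite dimensional subspaces of $L_p$, *Studia Math.* 63 (1978), 207–212.

[16] M. Pálfia, Operator means of probability measures and generalized Karcher equations, *Adv. Math.* 289 (2016), 951–1007.
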